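# Limits of Being Distributional: Imagined Variance and Second-Order Bounds in Linear MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributional reinforcement learning (DistRL) with maximum likelihood has second-order regret whenever a distributional eluder dimension is small. In linear MDPs, that dimension has been bounded only under a minimum-mass assumption. We determine what happens without it. For $d$ features and constantly many return values, the worst-case dimension at scale $\varepsilon$ is $\varepsilon^{-(1-2^{-\Theta(d)})}$. This is not an artifact of the analysis: when every policy has a deterministic return, the optimistic DistRL algorithm O-DISCO has worst-case regret $K^{1/2-2^{-\Theta(d)}}$ over $K$ episodes. With $O(\log\log K)$ features, this reaches the rate of squared-loss methods up to logarithmic factors. The cause is *imagined variance*: a hypothesis supplies its own bootstrap targets, and noise in those targets can hide its errors on earlier data. In contrast, we prove that the small-loss bound of O-DISCO survives and needs only the ordinary Bellman eluder dimension.

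## 1 Introduction

DistRL fits the law of the cost-to-go instead of its mean (Bellemare et al., 2017). Wang et al. (2023) introduced O-DISCO, which is optimistic over a likelihood confidence set, and proved a regret bound that scales with the optimal cost. Wang et al. (2024a) strengthened this to a second-order bound, which scales with the return variance of the played policies. Their argument needs no variance weights, which makes DistRL a candidate replacement for weighted regression.

Both bounds involve an eluder dimension of the triangular discrimination. For linear MDPs, the standard setting for weighted regression, Wang et al. (2024a, Appendix E.1) bound this dimension by $\widetilde O(d/\eta_{\min})$, assuming that the relevant probabilities are at least $\eta_{\min}$. Such an assumption is restrictive here, because the advantage of likelihood over squared loss comes from small probabilities. We therefore ask: *does maximum-likelihood DistRL have second-order regret in linear MDPs without a minimum mass?*

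In this paper, we show that it does not. O-DISCO tests a hypothesis on old transitions, with targets drawn from that hypothesis at its own greedy next action. The hypothesis may attribute noise to an action that has never been tried. If its greedy policy takes that action at states visited earlier, the old data become noisy and cannot refute it. If the policy avoids that action at the states it now visits, the imagined noise is never checked.

Our contributions are the following.

1. We bound the regret of O-DISCO by the imagined variance. This gives a small-loss bound under the ordinary Bellman eluder dimension, and hence in all linear MDPs (Section 4).
2. We prove that the worst-case distributional eluder dimension of linear MDPs is $\varepsilon^{-(1-2^{-\Theta(d)})}$, with both an upper and a lower bound (Section 5).
3. We prove that the worst-case regret of O-DISCO at zero variance is $K^{1/2-2^{-\Theta(d)}}$. The lower bound uses two steps, two actions and i.i.d. initial states (Section 6).

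## 2 Related Works

**Bounds for DistRL.** Our starting point is Wang et al. (2023, 2024a), who build on the use of triangular discrimination by Foster and Krishnamurthy (2021); see also Wang et al. (2024b). These works obtain first- and second-order bounds from the same complexity measure. Our results are consistent with their theorems, and show that the two kinds of bound separate when this measure is large.

**Theorem 2.1 (Informal).** *In linear MDPs, O-DISCO has a first-order regret bound with polynomial dependence on the dimension, but no such second-order bound. This is made precise in Theorems 4.1 and 6.1.*

**Lower bounds on eluder dimensions.** The closest negative result is that of Bakhtiari et al. (2025). They show that the eluder dimension of generalized linear models grows with the curvature of the link, and they repair the analysis by localizing to small scales. Our classes have no link function, our lower bound holds at the small scale itself, and it comes with a regret lower bound for the algorithm. Their small-loss bound for RL, like the earlier ones, uses a dimension of the excess loss, whereas Theorem 4.1 uses the dimension of the mean Bellman residuals. Jia et al. (2024) prove variance-dependent lower bounds for contextual bandits, where there is no bootstrapping.

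**Other variance-aware methods.** Weighted and robust regression give variance-aware regret in linear MDPs (Li and Sun, 2023; Huang et al., 2023; Zhao et al., 2026). Our lower bound concerns O-DISCO and is not a minimax statement. Empirically, Prasad (2026) finds that the spread learned by deep DistRL agents can originate in training and not in the environment.

## 3 Preliminaries

**Online RL.** An MDP has horizon $H$ and nonnegative costs whose sum lies in $[0,1]$. Policies are deterministic and Markov. The return of $\pi$ from $x$ is $Z^\pi(x)$, with mean $V^\pi(x)$. In episode $k$, the learner sees an arbitrary initial state $x_{1,k}$ and plays $\pi^k$. We write $\mathbb E_k$ for expectation over that rollout, with all hypotheses held fixed, and set
$$\mathrm{Reg}(K)=\sum_{k=1}^K \big(V^{\pi^k}(x_{1,k})-V^\star(x_{1,k})\big),\qquad \Lambda_K=\sum_{k=1}^K\mathrm{Var}\big(Z^{\pi^k}(x_{1,k})\big).$$
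The letters $c$ and $C$ denote positive universal constants, and $\widetilde O$ hides logarithmic factors.

**Distributional RL.** Let $e_z$ be the point mass at $z$ and $\bar p$ the mean of a law $p$. A hypothesis $f=(f_1,\dots,f_H)$ assigns a law $f_h(x,a)$ on $[0,1]$ to each step and state-action pair, with $f_{H+1}=e_0$. The backup $\mathcal T_h^\pi f_{h+1}(x,a)$ is the law of $c_h+y$, where $y\sim f_{h+1}(x_{h+1},\pi(x_{h+1}))$. The backup $\mathcal T_h^\star f_{h+1}$ uses the policy that is greedy for $\bar f$, under a fixed tie rule. Let $\mathcal F$ be a class of hypotheses with components $\mathcal F_h$, and let $Z^\star$ be the optimal cost-to-go laws.

**Assumption 3.1 (Bellman Completeness).** $Z^\star\in\mathcal F$, and $\mathcal T_h^\pi f_{h+1}\in\mathcal F_h$ for all $\pi$, $h$ and $f_{h+1}\in\mathcal F_{h+1}$.

**O-DISCO.** We study the regret version of the algorithm, which takes no uniform exploratory actions. Let $\mathcal F$ be finite. Episode $k$ has three steps.

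1. For each $f\in\mathcal F$, step $h$ and episode $i<k$, form a target $z^f_{h,i}$. It is the observed cost $c_{h,i}$ plus a draw from $f_{h+1}$ at $x_{h+1,i}$ and the greedy action of $f$.
2. Let $\mathcal C_k$ contain those $f$ such that, for every $h$,
$$\sum_{i<k}\log f_h(z^f_{h,i}\mid x_{h,i},a_{h,i})\ \ge\ \max_{f'\in\mathcal F_h}\sum_{i<k}\log f'(z^f_{h,i}\mid x_{h,i},a_{h,i})-\beta .$$
3. Choose $f^{(k)}\in\mathcal C_k$ minimizing $\min_a\bar f_1(x_{1,k},a)$, and play its greedy policy $\pi^k$.

Throughout, $\beta\ge 7\log(HK|\mathcal F|/\delta)$, the threshold of Wang et al. (2023).

**Eluder dimensions.** Let $\mathfrak D_h$ be the set of step-$h$ occupancy measures of all policies from all initial states. For a function class $\Psi$, let $\dim_h(\Psi,\varepsilon)$ be the largest $T$ for which there are $\varepsilon'\ge\varepsilon$, $\rho_t\in\mathfrak D_h$ and $\psi_t\in\Psi$ with
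$$|\mathbb E_{\rho_t}\psi_t|>\varepsilon',\qquad \sum_{i<t}|\mathbb E_{\rho_i}\psi_t|\le\varepsilon'\qquad(t\in[T]).$$
The triangular discrimination is $D_\triangle(p\|q)=\int (p-q)^2/(p+q)$. The *distributional* dimension and the ordinary *Bellman* dimension (cf. Jin et al., 2021) are
$$d_{\mathsf{RL}}(\varepsilon)=\max_h\dim_h\big(\{D_\triangle(f_h\|\mathcal T_h^\star f_{h+1})\}_{f\in\mathcal F},\varepsilon\big),$$
$$d_{\mathsf{BE}}(\varepsilon)=\max_h\dim_h\big(\{\overline{\mathcal T_h^\star f_{h+1}}-\bar f_h\}_{f\in\mathcal F},\varepsilon\big).$$

**Linear MDPs.** An MDP is *linear of dimension $d$* (cf. Jin et al., 2020) if each step has a space $\mathcal L_h$ of bounded functions of $(x,a)$, of dimension at most $d$, that contains $\mathbb E[g(c_h,x_{h+1})\mid x,a]$ for every bounded $g$. A class $\mathcal F$ is *linear with $M$ atoms* if its laws are supported on a common set of $M$ points and $f_h(z\mid\cdot)\in\mathcal L_h$ for every $z$.

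By John's theorem, we may choose features with $\|\phi\|_2\le1$ such that each $u\in\mathcal L_h$ equals $\langle\xi,\phi\rangle$ with $\|\xi\|_2\le\sqrt d\,\|u\|_\infty$. The usual normalizations therefore hold automatically.

**Known facts.** Define
$$\delta_{h,k}=D_\triangle\big(f^{(k)}_h\|\mathcal T_h^\star f^{(k)}_{h+1}\big),\qquad r_{h,k}=\overline{\mathcal T_h^\star f^{(k)}_{h+1}}-\bar f^{(k)}_h,\qquad \Delta=\sum_{h,k}\mathbb E_k\delta_{h,k}.$$
Our regret upper bounds use three published results.

**(F1)** (Wang et al., 2023; 2024a, Appendix E.) Under Assumption 3.1, with probability at least $1-\delta$, we have $\sum_{i<k}\mathbb E_i\delta_{h,k}\le C_0\beta$ for all $h,k$, where $C_0$ is universal. On the same event,
$$\mathrm{Reg}(K)\le\sum_{h,k}\mathbb E_k r_{h,k},\qquad \mathrm{Reg}(K)\le C\big(\sqrt{H\Lambda_K\Delta}+H^{1.5}\Delta\big).$$

**(F2)** (Wang et al., 2024a, Section 4.1.) For laws on $[0,1]$,
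$$|\bar p-\bar q|\le4\sqrt{\mathrm{Var}(p)D_\triangle(p\|q)}+5D_\triangle(p\|q).$$

**(F3)** (Wang et al., 2023, Theorem 5.3.) Suppose $\Psi$ is bounded by $2$, and $\psi_k\in\Psi$, $\rho_k\in\mathfrak D_h$ satisfy $\sum_{i<k}|\mathbb E_{\rho_i}\psi_k|\le A$ for all $k\le K$. Then for every $\varepsilon\in(0,1]$,
$$\sum_{k\le K}|\mathbb E_{\rho_k}\psi_k|\le\dim_h(\Psi,\varepsilon)\big(4+A\log(2/\varepsilon)\big)+K\varepsilon .$$

## 4 Warmup: Small-Loss Bounds Survive

We first identify a variance that does control the regret. The *imagined variance* is the variance that a selected hypothesis assigns to the targets of earlier episodes:
$$S_K=\max_{h,k}\ \sum_{i<k}\mathbb E_i\Big[\mathrm{Var}\big(\mathcal T_h^\star f^{(k)}_{h+1}(x_h,a_h)\big)\Big].$$

**Theorem 4.1.** *Consider any MDP and finite class satisfying Assumption 3.1. Let $d_{\mathsf{BE}}=\max\{1,d_{\mathsf{BE}}(1/K)\}$ and $V^\star_{1:K}=\sum_kV^\star(x_{1,k})$. With probability at least $1-\delta$, O-DISCO satisfies*
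$$\mathrm{Reg}(K)\le\widetilde O\Big(Hd_{\mathsf{BE}}\big(\sqrt{\beta S_K}+\beta\big)\Big),\tag{1}$$
$$\mathrm{Reg}(K)\le\widetilde O\Big(Hd_{\mathsf{BE}}\sqrt{\beta V^\star_{1:K}}+H^2d_{\mathsf{BE}}^2\beta\Big).\tag{2}$$
*For a linear class in a linear MDP of dimension $d$, we have $d_{\mathsf{BE}}=O(d\log(2dK))$.*

Bound (2) needs neither a minimum mass nor a bound on $d_{\mathsf{RL}}$. The price is a linear dependence on the dimension in the leading term. When $H=1$, the targets are the observed costs, so $S_K\le\Lambda_K$ and (1) is a second-order bound. We will see that this fails at $H=2$.

### 4.1 Proof of Theorem 4.1

Work on the event of (F1). By (F2) and Cauchy–Schwarz,
$$\sum_{i<k}\mathbb E_i|r_{h,k}|\le4\sqrt{C_0\beta S_K}+5C_0\beta .$$
Applying (F3) to the residuals and summing over $h$ gives (1).

For (2), we adapt the self-bounding argument of Wang et al. (2023) so that it runs along the *earlier* policies. Fix $k$ and put
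$$a_h=\sum_{i<k}\mathbb E_i\bar f^{(k)}_h(x_h,a_h),\qquad b_h=\sum_{i<k}\mathbb E_i\overline{\mathcal T_h^\star f^{(k)}_{h+1}}(x_h,a_h),\qquad w_h=\sum_{i<k}\mathbb E_i\sum_{t<h}c_t .$$
For laws on $[0,1]$, we have $\int z(\sqrt p-\sqrt q)^2\le D_\triangle(p\|q)$. The triangle inequality in $L^2$ therefore gives $|\sqrt{a_h}-\sqrt{b_h}|\le\sqrt{C_0\beta}$.

Under $f^{(k)}$, the greedy action has no larger mean than the action of $\pi^i$. Hence
$$w_h+b_h\le w_{h+1}+a_{h+1}.\tag{3}$$
It follows that $\sqrt{w_h+a_h}\le\sqrt{w_{h+1}+a_{h+1}}+\sqrt{C_0\beta}$.

Now $a_{H+1}=0$ and $w_{H+1}\le V^\star_{1:K}+\mathrm{Reg}(K)$. Iterating, and using that the variance of a law on $[0,1]$ is at most its mean,
$$\sqrt{S_K}\le\sqrt{V^\star_{1:K}+\mathrm{Reg}(K)}+H\sqrt{C_0\beta}.$$
Substituting in (1) and solving for $\mathrm{Reg}(K)$ gives (2). The bound on $d_{\mathsf{BE}}$ is Lemma A.1 with $a=A=\varepsilon'$ and $\phi_t=\mathbb E_{\rho_t}\phi$. ∎

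Inequality (3) has no analogue for variances: a greedy action has the smallest mean but may have the largest variance. Our lower bounds exploit this.

## 5 The Distributional Eluder Dimension of Linear MDPs

**Theorem 5.1.** *Let $0<\varepsilon\le1/16$.*

*(a) For every integer $L\ge1$, there are a linear MDP of dimension $6L+4$, with $H=2$ and two actions, and a finite linear class with four atoms satisfying Assumption 3.1, such that*
$$d_{\mathsf{RL}}(\varepsilon)\ \ge\ cL^{-2}\,\varepsilon^{-(1-4^{-L})}.$$

*(b) For every linear MDP of dimension $d$ and every linear class with $M$ atoms satisfying Assumption 3.1,*
$$d_{\mathsf{RL}}(\varepsilon)\ \le\ CM^2d^2\log^4(2dM/\varepsilon)\,\varepsilon^{-(1-2^{-d-1})}.$$

Ten features thus suffice for dimension $\Omega(\varepsilon^{-3/4})$, and $O(\log\log(1/\varepsilon))$ features suffice for $\widetilde\Omega(1/\varepsilon)$. Part (a) passes to every larger class, including the class of all linear hypotheses. Since the bounds of Wang et al. (2023, 2024a) take $\varepsilon=1/K$, they can be nearly linear in $K$ on linear MDPs.

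### 5.1 The hard instance

The basic ingredient is the matrix $(y-s)^2$, a standard example of a nonnegative matrix of rank three that vanishes exactly on its diagonal (Beasley and Laffey, 2009). We use it at $L$ rapidly separating scales.

Fix integers $B,L\ge1$ and $m\ge2$, and a number $\varepsilon\in(0,1/16]$. There are $3L$ coordinates, arranged in $L$ levels of three. A coordinate $j$ in level $l$ has range $m_j=m^{4^{l-1}}$. Put
$$Y=\prod_j[m_j],\qquad n=|Y|=m^{4^L-1},\qquad D=\sum_jm_j^2,$$
and fix $0<\eta\le\varepsilon/(8D^2)$.

**The MDP.** The initial states are pairs $\theta=(b,y)\in[B]\times Y$, and we call $b$ the block. The second-step states are triples $(b,j,s)$ with $s\in[m_j]$, and two further states $\circ$ and $\bot$. The actions are $0$ and $1$.

- The first step has zero cost, and action $0$ leads to $\circ$.
- Action $1$ leads from $(b,y)$ to $(b,j,s)$ with probability $p_y(j,s)=\dfrac{(y_j-s)^2}{6Lm_j^3}$. These probabilities sum to at most $1/2$, and the remaining mass goes to $\bot$.
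- The second step costs $1/2-\varepsilon$ at $\circ$ and $1/2$ elsewhere, under either action.

Every policy has a deterministic return. Taking action $1$ at the first step incurs regret $\varepsilon$.

**The hypotheses.** For $\theta=(b,y)$, let $f_2^\theta$ equal $Z_2^\star$ except at the states $x=(b,j,s)$ of block $b$, where
$$f_2^\theta(x,0)=e_{1/2}+\eta(e_1-e_{1/2})+2\eta(s-y_j)^2(e_0-e_{1/2}),\qquad f_2^\theta(x,1)=\tfrac12(e_0+e_1).$$
The two means are $\frac12+\frac\eta2-\eta(s-y_j)^2$ and $\frac12$. So the greedy policy takes the supposedly noisy action $1$ exactly when $s=y_j$. These are states that $y$ itself never reaches.

Let $g^\theta=\mathcal T_1^\star f_2^\theta$. Let $f_1^\theta$ equal $g^\theta$ except at $x=(b,y')$ with action $1$, where
$$f_1^\theta(x,1)=g^\theta(x,1)+\alpha(e_0-e_{1/2}),\qquad \alpha=4\varepsilon-\varepsilon\|y-y'\|_2^2/D\in[3\varepsilon,4\varepsilon].$$
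This is a law, because $\bot$ gives $g^\theta(1/2\mid x,1)\ge1/2$. Finally, set $\mathcal F_2=\{Z_2^\star\}\cup\{f_2^\theta\}_\theta$ and
$$\mathcal F=\{(f_1^\theta,f_2^\theta)\}_\theta\ \cup\ \{(\mathcal T_1^\pi f_2,f_2):f_2\in\mathcal F_2,\ \pi\text{ a policy}\}.$$

The next lemma is proved in Appendix B. We write $\chi^2(p\|q)=\sum(p-q)^2/q$, which is at least $D_\triangle(p\|q)$.

**Lemma 5.2.**

1. *The MDP is linear of dimension $B(6L+2)+2$. The class is linear with four atoms, satisfies Assumption 3.1, and has $|\mathcal F|\le3Bn^{31}$.*
2. *At initial state $\theta$, the hypothesis $f^\theta$ is the unique minimizer of $\min_a\bar f_1(\theta,a)$ over $\mathcal F$. Its greedy policy takes action $1$ at $\theta$, and then takes action $0$ unless it reaches $\bot$.*
3. *For every $\theta$, we have $D_\triangle(f_1^\theta(\theta,1)\|g^\theta(\theta,1))>\varepsilon$. For a uniformly random initial state $\theta'$,*
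$$\mathbb E_{\theta'}\chi^2\big(g^\theta(\theta',1)\,\|\,f_1^\theta(\theta',1)\big)\le\kappa:=\frac1B\Big(\frac{8\varepsilon}{n}+10^4L^2m\varepsilon^2\Big).$$

Part 3 is the key property. An error of size $\varepsilon$ carries information of order $\varepsilon$ at the state where the hypothesis is used. On average over all states, it carries information of order only $m\varepsilon^2$.

### 5.2 Proof of Theorem 5.1(a)

Take $B=1$ and $m=\lceil\varepsilon^{-4^{-L}}\rceil$. Then $nm\ge1/\varepsilon$, so $\kappa\le\kappa':=2\cdot10^4L^2m\varepsilon^2$. Draw $T=1+\lfloor\varepsilon/(2\kappa')\rfloor$ independent uniform initial states $\theta_t$, and put $\psi_t=D_\triangle(f_1^{\theta_t}\|g^{\theta_t})$.

By Lemma 5.2, $\psi_t(\theta_t,1)>\varepsilon$, while $\sum_{i<t}\psi_t(\theta_i,1)$ has mean at most $\varepsilon/2$. By Markov's inequality, there is a realization in which this sum is at most $\varepsilon$ for at least $T/2$ indices. The point masses at the corresponding pairs $(\theta_t,1)$ form an eluder sequence. Its length is at least
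$$\frac{\varepsilon}{4\kappa'}\ge cL^{-2}\varepsilon^{-(1-4^{-L})}.\qquad\blacksquare$$

### 5.3 Proof Sketch for Theorem 5.1(b)

We first reduce to one atom and to individual state-action pairs. In a long eluder sequence, each backup must give the atom a small probability, at most $\sigma$, at its own pair. It must also give the atom a much larger average probability $\lambda$ at the other pairs, since otherwise the usual linear argument would bound the length.

This contrast forces a $\lambda$-fraction of the transition laws to nearly vanish at a common next state. Those laws then lie close to a space of one lower dimension. We repeat the argument inside that space, with $\lambda$ replaced by roughly $\lambda^2$. There can be only $d$ repetitions, which forces $\lambda^{2^{d+1}}\lesssim\sigma$. Appendix A gives the full proof.

## 6 The Regret of O-DISCO at Zero Variance

A large eluder dimension shows only that one analysis fails. We now show that the algorithm itself incurs the corresponding regret.

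**Theorem 6.1.** *Let $d\ge10$, $K\ge16$, $\delta\in(0,1)$ and $C\log(dK/\delta)\le\beta\le K/d$. Put*
$$L=\min\big\{\lfloor(d-4)/6\rfloor,\ \lfloor\log_4\log_2K\rfloor\big\}.$$
*There is a linear MDP of dimension $d$, with $H=2$, two actions and i.i.d. initial states, in which every policy has a deterministic return. There is also a linear class with four atoms that satisfies Assumption 3.1 and $7\log(2K|\mathcal F|/\delta)\le\beta$. On this instance, with probability at least $1-\delta$, O-DISCO has*
$$\mathrm{Reg}(K)\ \ge\ cL^{-3/2}\sqrt{d\beta}\;K^{(1-4^{-L})/2}.$$
*In particular, if $d\ge3\log_2\log_2K+4$, then $\mathrm{Reg}(K)\ge c\sqrt{d\beta K}/(\log\log K)^{3/2}$.*

Here $\Lambda_K=0$, so a second-order bound would give regret polynomial in $d$, $\beta$ and $\log K$. Instead, the regret is $\Omega(K^{3/8})$ with ten features. With slightly more, it is essentially $\sqrt{d\beta K}$, the worst-case guarantee of the squared-loss algorithm GOLF (Jin et al., 2021).

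In any fixed dimension, a polynomial improvement over $\sqrt K$ does remain.

**Theorem 6.2.** *Consider a linear MDP of dimension $d$ and a finite linear class with $M$ atoms satisfying Assumption 3.1. Let $\Gamma=M^2d^2\beta K^{1/2-2^{-d-3}}$. With probability at least $1-\delta$, O-DISCO has*
$$\mathrm{Reg}(K)\le\widetilde O\big(H\sqrt{\Lambda_K\Gamma}+H^{2.5}\Gamma\big).$$

For fixed $d\ge10$, $H=2$, $M=4$ and logarithmic $\beta$, the worst-case exponent of $K$ at zero variance therefore lies between
$$\tfrac12-2^{-2\lfloor(d-4)/6\rfloor-1}\qquad\text{and}\qquad\tfrac12-2^{-d-3}.$$

**Tightness of the imagined-variance bound.** In the instance of Theorem 6.1, only episodes from one block contribute to each sum in $S_K$. Hence $S_K=O(K/B)$ with high probability, where $B\asymp d/L$ is the number of blocks. When $d\ge3\log_2\log_2K+4$, the regret is thus $\widetilde\Omega(d\sqrt{\beta S_K})$, matching (1) at $H=2$.

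**Conventions.** The optimistic hypothesis is unique in every episode, so no adversarial tie-breaking is used. The same run is also a valid execution on the product class $\mathcal F_1\times\mathcal F_2$.

The constant in the threshold is immaterial. At the cost of one dimension, we can add hypotheses that differ from $Z^\star$ only at an unreachable state. This raises $\log|\mathcal F|$ as far as desired without changing the run.

For costs on the uniform grid $\{0,1/2,1\}$, let $\circ$ cost $0$ with probability $2\varepsilon$ and $1/2$ otherwise. The proof is unchanged, and the played policies still have zero variance.

### 6.1 Proof of Theorem 6.1

Use the instance of Section 5.1 with uniform initial states $\theta_1,\dots,\theta_K$ and
$$B=\Big\lfloor\frac{d-2}{6L+2}\Big\rfloor,\qquad m=\lceil K^{4^{-L}}\rceil,\qquad \varepsilon=\frac1{250L}\sqrt{\frac{B\beta}{Km}},\qquad \eta=\frac{\varepsilon}{8KD^2}.$$
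Then $B\ge d/(20L)$, $\varepsilon\le1/250$, $m\le K$ and $K/m\le n\le2^{4^L}K\le K^2$. By Lemma 5.2, $\log|\mathcal F|=O(\log(dK))$, so the condition on $\beta$ holds when $C$ is large enough. Moreover,
$$K\kappa\le\frac{8\varepsilon m}{B}+0.16\,\beta\le0.04\sqrt\beta+0.16\,\beta\le\beta/3 .$$

Consider the auxiliary process that plays the greedy policy of $f^{\theta_k}$ in every episode $k$. We show that in this process, with probability at least $1-\delta$, we have $f^{\theta_k}\in\mathcal C_k$ for all $k$. On that event, Lemma 5.2(2) and induction show that O-DISCO coincides with the auxiliary process.

**Second step.** Every observed cost is $1/2$, and action $1$ is never observed at a state $(b,j,s)$. Each $f_2^\theta$ therefore gives every observation probability at least $1-3\eta D\ge1-1/(2K)$. Its log-likelihood is at least $-1$, and no competitor has positive log-likelihood. So the second-step constraint always holds.

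**First step.** Fix $k$ and condition on $\theta_k=\theta$. Let $z_i$ be the first-step target of $f^\theta$ for episode $i<k$. The pairs $(\theta_i,z_i)$ are i.i.d., with $\theta_i$ uniform and $z_i\sim g^\theta(\theta_i,1)$.

Write $\ell(f')=\prod_{i<k}f'(z_i\mid\theta_i,1)$. For every $f'\in\mathcal F_1$,
$$\mathbb E\frac{\ell(f')}{\ell(g^\theta)}\le1,\qquad \mathbb E\frac{\ell(g^\theta)}{\ell(f_1^\theta)}\le(1+\kappa)^{k-1}\le e^{\beta/3}.$$
By Markov's inequality and a union bound, with probability at least $1-\delta/K$,
$$\max_{f'\in\mathcal F_1}\log\frac{\ell(f')}{\ell(f_1^\theta)}\le\log\frac{2K|\mathcal F_1|}{\delta}+\log\frac{2K}{\delta}+\frac\beta3\le\beta .$$
A union bound over $k$ proves the claim.

O-DISCO thus takes action $1$ at the first step of every episode, and
$$\mathrm{Reg}(K)=K\varepsilon=\frac1{250L}\sqrt{\frac{B\beta K}{m}}.$$
The stated bound follows from $m\le2K^{4^{-L}}$ and $B\ge d/(20L)$. If $d\ge3\log_2\log_2K+4$, then $L=\lfloor\log_4\log_2K\rfloor$, so $K^{4^{-L}}\le16$. ∎

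### 6.2 Proof of Theorem 6.2

Let $\gamma=2^{-d-1}$ and $\varepsilon=K^{-1/(2-\gamma)}/16$. By (F1), (F3) and Theorem 5.1(b),
$$\Delta\le\widetilde O\big(HM^2d^2\beta\,\varepsilon^{\gamma-1}+HK\varepsilon\big)=\widetilde O\big(HM^2d^2\beta K^{(1-\gamma)/(2-\gamma)}\big).$$
Since $(1-\gamma)/(2-\gamma)\le1/2-\gamma/4$, this is $\widetilde O(H\Gamma)$. Substitute in the last inequality of (F1). ∎

## 7 Conclusion

In linear MDPs, likelihood-based DistRL keeps its small-loss guarantee but can lose its second-order guarantee. Its regret is governed by the variance that its hypotheses assign to old data, which can be large even when all returns are deterministic.

Two questions remain. We have determined the exponents only up to the constant in $2^{-\Theta(d)}$. Also, our regret lower bound uses a particular Bellman-complete linear class. It does not decide how O-DISCO behaves on a fine net of all linear hypotheses, although Theorem 5.1(a) rules out a second-order proof through $d_{\mathsf{RL}}$ for the full class.

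# Appendices

## A Proofs for the Dimension Upper Bound

We begin with an $\ell_1$ pigeonhole principle for linear functions. Results of this kind are known (Liu et al., 2022); we include a proof of the form we need.

**Lemma A.1.** *Let $\phi_t,\xi_t\in\mathbb R^d$ satisfy $\|\phi_t\|_2\le1$ and $\|\xi_t\|_2\le\sqrt d$, and let $0<a\le\min\{1,A\}$. Suppose that $|\langle\xi_t,\phi_t\rangle|\ge a$ and $\sum_{i<t}|\langle\xi_t,\phi_i\rangle|\le A$ for all $t\in[T]$. Then*
$$T\le8d(A/a)\log(8d^2/a).$$

*Proof.* Let $P_0=[-A/d,A/d]^d$ and $P_t=P_{t-1}+[-\phi_t,\phi_t]$. On $P_{t-1}$, we have $|\langle\xi_t,\cdot\rangle|\le2A$. So every chord of $P_{t-1}$ parallel to $\phi_t$ has length at most $4A\|\phi_t\|_2/a$.

Passing to $P_t$ lengthens each such chord by $2\|\phi_t\|_2$. The volume therefore grows by a factor of at least $1+a/(2A)\ge e^{a/(4A)}$.

Since $P_T$ lies in a cube of half-side $A/d+T$, the number $x=Ta/A$ satisfies
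$$x\le4d\log(1+dx/a)\le x/2+4d\log(8d^2/a).\qquad\blacksquare$$

**Proof of Theorem 5.1(b).** Fix $h$ and an eluder sequence $(\rho_t,\psi_t)_{t\le T}$ at scale $\varepsilon'\ge\varepsilon$. Let $f^t$ be the hypothesis defining $\psi_t$. Write $s$ for a state-action pair, and put $\iota=\log(2dM/\varepsilon)$.

**Step 1: reduction to one atom and to points.** For each $t$, choose an atom $z_t$ that contributes at least $\varepsilon'/M$ to $\mathbb E_{\rho_t}\psi_t$. Define
$$v_t(s)=\mathcal T_h^\star f^t_{h+1}(z_t\mid s),\qquad u_t(s)=f^t_h(z_t\mid s)-v_t(s),\qquad \omega_t=\frac{u_t^2}{v_t+|u_t|},$$
with $0/0=0$. The contribution of the atom is $u_t^2/(2v_t+u_t)$, which lies between $\omega_t/2$ and $2\omega_t$. Thus
$$\mathbb E_{\rho_t}\omega_t\ge\frac{\varepsilon'}{2M},\qquad\sum_{i<t}\mathbb E_{\rho_i}\omega_t\le2\varepsilon'.$$

Draw points $s_t$ independently, with law proportional to $\omega_t\,d\rho_t$. Then
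$$\Pr\Big(\omega_t(s_t)<\frac{\varepsilon}{8M}\Big)\le\frac14,\qquad \mathbb E\sum_{i<t}\frac{\omega_t(s_i)}{\omega_i(s_i)}\le4M .$$
So there is a realization in which at least $T/2$ indices satisfy both $\omega_t(s_t)\ge\varepsilon/(8M)$ and $\sum_{i<t}\omega_t(s_i)/\omega_i(s_i)\le16M$.

For these indices, $|u_t(s_t)|$ and $v_t(s_t)+|u_t(s_t)|$ lie in $[\varepsilon/(8M),2]$. By dyadic pigeonholing, there are a subset $I_0$ with $T\le C\iota^2|I_0|$ and numbers $w,\sigma$ such that, for $t\in I_0$,
$$w\le|u_t(s_t)|<2w,\qquad \sigma/2<v_t(s_t)+|u_t(s_t)|\le\sigma .$$
Here $\varepsilon/(16M)\le w\le\min\{1,\sigma\}$ and $\sigma\ge\varepsilon/(8M)$. Since $\omega_i(s_i)\le8w^2/\sigma$ on $I_0$, we obtain
$$\sum_{i\in I_0,\ i<t}\omega_t(s_i)\le R:=128Mw^2/\sigma\qquad(t\in I_0).\tag{4}$$

**Step 2: a set with small average target probability is small.** We claim that the following holds with $Q=CMd^2\iota^2$. If $J\subseteq I_0$, $\lambda\ge\sigma$ and $\sum_{i\in J}v_t(s_i)\le2\lambda|J|$ for every $t\in J$, then
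$$|J|\le Q\lambda/\sigma.\tag{5}$$

To see this, fix $t\in J$ and let $U=\sum_{i\in J,\,i<t}|u_t(s_i)|$. Cauchy–Schwarz and (4) give $U^2\le R(2\lambda|J|+U)$. Hence $U\le\sqrt{2R\lambda|J|}+R$.

We have $u_t\in\mathcal L_h$ and $|u_t|\le1$. Lemma A.1 therefore applies with $a=w$ and $A=w+\sqrt{2R\lambda|J|}+R$, giving
$$|J|\le Cd\iota\Big(1+\sqrt{256M\lambda|J|/\sigma}+128M\Big).$$
Solving for $|J|$ proves (5).

**Step 3: losing one dimension.** Let $p_t$ be the law of $(c_h,x_{h+1})$ given $s_t$. By the definition of a backup, there are functions $g_t$ with values in $[0,1]$ such that $v_t(s_i)=p_i(g_t)$. In particular, $p_t(g_t)\le\sigma$ for $t\in I_0$.

The measures $p_t$ span a space $E_0$ of dimension at most $d$. Fix densities for a basis of $E_0$ with respect to $\sum_tp_t$, and extend linearly. Evaluation at a point is then a linear functional on $E_0$.

*Claim.* Let $I\subseteq I_0$, $\tau\ge\sigma$, $\lambda\ge2\tau$ and $|I|\ge2Q\lambda/\sigma$. Suppose each $p_t$ with $t\in I$ is within $L^1$ distance $\tau$ of some $q_t$ in a subspace $E\subseteq E_0$. Then $\lambda\le1$ and $E\ne\{0\}$. Moreover, at least $\lambda|I|/16$ of these measures are within $17\tau/\lambda$ of one proper subspace of $E$.

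To prove the claim, let $p$ and $q$ be the averages of $p_t$ and $q_t$ over $I$. Put $J=\{t\in I:p(g_t)<\lambda\}$. If $|J|>|I|/2$, then $J$ satisfies the hypothesis of (5), which gives the contradiction $|J|\le|I|/2$.

So at least half of the indices have $p(g_t)\ge\lambda$. In particular, $\lambda\le1$ and $\|q\|_1\le1+\tau\le2$. For each such index,
$$\int|q|\,g_t\ge\lambda-\tau\ge\lambda/2,\qquad \int|q_t|\,g_t\le\sigma+\tau\le2\tau .$$
The first inequality shows that $q\ne0$.

Let $G_t=\{x:|q_t(x)|\le(8\tau/\lambda)|q(x)|\}$. The complement of $G_t$ contributes at most $\lambda/4$ to $\int|q|g_t$. Hence $G_t$ has probability at least $\lambda/8$ under $|q|/\|q\|_1$. By averaging, some point $x$ with $q(x)\ne0$ belongs to at least $\lambda|I|/16$ of the sets $G_t$.

For those indices, set
$$q_t'=q_t-\frac{q_t(x)}{q(x)}\,q .$$
Each $q'_t$ lies in the proper subspace of $E$ whose elements vanish at $x$. Also $\|p_t-q_t'\|_1\le\tau+16\tau/\lambda\le17\tau/\lambda$. This proves the claim.

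**Step 4: iteration.** Define
$$\lambda_0=\frac{\sigma|I_0|}{2Q},\qquad\tau_0=\sigma,\qquad\lambda_{j+1}=\frac{\lambda_j^2}{17},\qquad\tau_{j+1}=\frac{17\tau_j}{\lambda_j}.$$
Starting from $I_0$ and $E_0$, apply the claim as long as $\lambda_j\ge2\tau_j$. Each application preserves the conditions $|I_j|\ge2Q\lambda_j/\sigma$ and $\tau_j\ge\sigma$, and it lowers the dimension. So there is a first index $j\le d$ with $\lambda_j<2\tau_j$.

If $j=0$, then $|I_0|<4Q$. Otherwise $\lambda_0\le1$, and
$$\lambda_j\tau_j=\lambda_0\sigma\le\sigma,\qquad\lambda_j=17(\lambda_0/17)^{2^j}.$$
Thus $\lambda_j^2<2\sigma$, which implies $(\lambda_0/17)^{2^{d+1}}\le\sigma$.

In both cases,
$$|I_0|\le34Q\,(8M/\varepsilon)^{1-2^{-d-1}}.$$
Combining this with $T\le C\iota^2|I_0|$ finishes the proof. ∎

## B Proof of Lemma 5.2

**Part 1.** Let $\mathcal L_1$ be spanned by the indicator of action $0$ and, for each block, the functions $1,y_j,y_j^2$ restricted to action $1$ in that block. It contains the transition probabilities and the perturbations $\alpha$. Its dimension is at most $B(6L+1)+1$.

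Let $\mathcal L_2$ be spanned by the indicators of $\circ$ and $\bot$, together with the following functions on each block:

- the indicator of action $1$;
- restricted to action $0$, the function $s^2$ and the functions $\mathbf 1\{j=j_0\}$ and $s\mathbf 1\{j=j_0\}$ for $j_0\in[3L]$.

It contains the true cost probabilities and all the functions $f_2^\theta(z\mid\cdot)$. Its dimension is at most $B(6L+2)+2$.

The atoms are $0$, $1/2-\varepsilon$, $1/2$ and $1$. Assumption 3.1 holds by the definition of $\mathcal F$.

To count backups, fix $\theta=(b,y)$ and a policy $\pi$, and let $N_j=\{s:\pi(b,j,s)=1\}$. The expression
$$p_{y'}(j,s)\big[f_2^\theta((b,j,s),1)-f_2^\theta((b,j,s),0)\big]$$
is a polynomial of degree at most four in $s$. So $\mathcal T_1^\pi f_2^\theta$ depends on $\pi$ only through the sums $\sum_{s\in N_j}s^r$ for $r=0,\dots,4$ and $j\in[3L]$.

Each sum is an integer in $[0,m_j^5]$. This gives at most $\prod_jm_j^{30}=n^{30}$ backups for each $\theta$. Hence $|\mathcal F|\le Bn+Bn^{31}+1\le3Bn^{31}$.

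**Part 2.** Every hypothesis gives first-step action $0$ the mean $1/2-\varepsilon$. Every backup gives action $1$ a mean of at least $1/2-\eta D>1/2-\varepsilon$, and the greedy backups give it a mean of at most $1/2$.

The perturbation lowers the mean by $\alpha/2$. At $\theta=(b,y)$, therefore, $\bar f_1^\theta(\theta,1)\le1/2-2\varepsilon$. For $y''\ne y$,
$$\bar f_1^{(b,y'')}(\theta,1)\ge\frac12-\eta D-2\varepsilon+\frac{\varepsilon}{2D}>\frac12-2\varepsilon .$$
All remaining hypotheses have objective $1/2-\varepsilon$. So $f^\theta$ is the unique minimizer, and it takes action $1$ at $\theta$.

Since $p_y(j,y_j)=0$, the next state is either $\bot$ or has $s\ne y_j$. In the latter case, the greedy action is $0$.

**Part 3.** Let $\theta=(b,y)$. Outside block $b$, the laws $f_1^\theta$ and $g^\theta$ agree. At $(b,y')$, the probability of reaching a state where the greedy action is the noisy one is
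$$v(y')=\sum_j\frac{(y'_j-y_j)^2}{6Lm_j^3}\le\frac12 .$$
Abbreviate $f=f_1^\theta((b,y'),1)$ and $g=g^\theta((b,y'),1)$. Then $f(0)\ge v(y')/2+\alpha$ and $f(1/2)\ge1/4$, and
$$\chi^2(g\|f)=\frac{\alpha^2}{f(0)}+\frac{\alpha^2}{f(1/2)}.$$
This is at most $8\varepsilon$ when $y'=y$, and at most $64\varepsilon^2/v(y')$ otherwise.

When $y'=y$, we also have $g(0)\le2\eta D\le\varepsilon$ and $\alpha=4\varepsilon$. The atom at zero then gives $D_\triangle(f\|g)\ge16\varepsilon^2/(6\varepsilon)>\varepsilon$.

It remains to sum $1/v(y')$. Write $\mu_l=m^{4^{l-1}}$ for the range in level $l$, and note that $\prod_{l'<l}\mu_{l'}^3=\mu_l/m$. There are $24r^2+2$ points of $\mathbb Z^3$ with sup-norm $r\ge1$. Therefore
$$\sum_{a\in\mathbb Z^3,\ 0<\|a\|_\infty<\mu_l}\|a\|_2^{-2}\le26\mu_l .$$

Group the points $y'\ne y$ by the first level $l$ at which they differ from $y$, and keep only that level's terms in $v(y')$. This gives
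$$\sum_{y'\ne y}\frac1{v(y')}\le\sum_{l=1}^L6L\mu_l^3\cdot26\mu_l\prod_{l'>l}\mu_{l'}^3=156L\sum_{l=1}^L\frac{n\mu_l}{\prod_{l'<l}\mu_{l'}^3}=156L^2nm .$$
Averaging over the $Bn$ initial states and using $64\cdot156\le10^4$ gives the bound $\kappa$. ∎
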